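# When a Gaussian process trained on the pose error becomes a high-gain controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent dual-quaternion tracking controller compensates disturbances with Gaussian processes (GPs) whose only input is the pose error. We ask what these GPs learn when the disturbance is not a function of that error, as with a gust or an anomaly fixed in space. We study the kinematic loop with fixed hyperparameters and batches of $N$ samples, replacing sample means by time means.

For a periodic yaw disturbance below an explicit bound, with noise-free steady-state batches, the GP learns the feedback law that generated its data. For large $N$, each early retraining adds one copy of the nominal gain, and the gain saturates at order $N^{1/3}$. We obtain the whole transition, with constants.

On $\mathrm{SE}(3)$, we train by one gradient step per batch, with position inputs and outputs in a common frame. Every bounded Lipschitz disturbance whose angular part is below an explicit threshold is then rejected up to a long-run mean absolute error $O(N^{-1/3})$, for a squared exponential kernel. If the disturbance keeps varying within batches, this order is exact and the learned gain has order $N^{1/3}$. For Matérn kernels of smoothness $\nu<1$, the error exponent is $1/(1+2\nu)$. Finally, for any non-scalar position gain, a suitable small sinusoid makes a single accurate retraining destabilize the loop.

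## I. Introduction

Aerial and underwater vehicles meet disturbances that are hard to model. Raising the feedback gain suppresses them, at a cost in noise sensitivity and robustness. Learning-based control aims to avoid this cost by estimating the disturbance and subtracting the estimate.

GP and kernel models are attractive for this purpose because their errors can be bounded. Tracking guarantees follow when the disturbance is a sufficiently regular function of the model's input [2]–[4]. Bounds that allow misspecification retain a term that reflects the distance to the model class [5].

Yago Nieto, Anahory Simoes, Giribet and Colombo [1] apply this approach to rigid-body kinematics in dual quaternions. Their GPs take the pose *error* $\delta Q=Q_d^*\circ Q$ as input, and their analysis assumes that the disturbance is a function of it. Their motivating disturbance, however, is a magnetic anomaly at a fixed place. A vehicle can have the same tracking error inside and outside the anomaly, so no function of $\delta Q$ describes it.

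We ask what such a GP learns, and why subtracting it should help. We prove three results.

1. In the yaw channel, for a periodic disturbance below an explicit bound and noise-free steady-state batches, the feedback after $n$ retrainings tends to $n+1$ times the nominal one as $N\to\infty$. On the scale $n\sim N^{1/3}$, the normalized gain obeys $y'=1-y^3$ (Theorem 1).
2. On $\mathrm{SE}(3)$, gradient training with noisy labels rejects bounded Lipschitz disturbances from every initial pose, provided their angular part is below a threshold. For persistently varying disturbances, we prove matching upper and lower bounds on the mean error and on the model norm (Theorem 2).
3. For bounded Lipschitz disturbances that vary persistently, exact retraining on disjoint noise-free batches leaves a prediction error of at least the same order (Theorem 3).

Thus good tracking and a good fit to the disturbance do not show that the disturbance has been modeled. In these regimes, both come from the high gain that learning was meant to replace.

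The closest earlier work lies in three areas. In linear identification, closed-loop data without external excitation can reveal the controller instead of the plant [6]; see [7] for a recent discussion of closed-loop bias in neural models. In adaptive control, disturbances are known to cause gain drift and instability [8]–[10], and leakage is a classical remedy [8]. The exponent $1/3$ already appears if one formally balances the leaky law $\dot k=e^2-\sigma k$ with $e\approx d/k$. In machine learning, retraining on data that the model has influenced is called performative prediction [11]. Our gradient rule is a batch form of that in [12], and we use its gradient equilibrium property, in the sense of [13]. We know of no earlier result that determines the learned gain, or gives matching tracking rates, for a nonparametric compensator whose input does not determine the disturbance.

Section II describes the loop. Section III contains the learning rules and the theorems. Section IV gives examples that mark their limits, and Section V lists what remains open.

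## II. The compensated loop in dual quaternions

### A. Nomenclature

| Symbol | Description |
|---|---|
| $x=\delta Q=\bar q+\frac{\varepsilon}{2}\tilde p\circ\bar q$ | Pose error; $x=1$ is perfect tracking |
| $\bar q=(q,q_0)$ | Attitude error, a unit quaternion |
| $p$, $\tilde p=(p,0)$ | Position error in the desired frame |
| $e_\omega=sq$ | Signed vector part, with $s=\pm1$ and $sq_0\ge0$ |
| $e_v=p$, $e=(e_\omega,e_v)$ | Error coordinates |
| $i\in\{\omega,v\}$ | Attitude or position channel |
| $d$, $\mu_n$ | Disturbance; model used during batch $n$ |
| $r=d-\mu_n(x)$ | Prediction error |
| $E_n$ | Time mean over batch $n$, of duration $T$ |

Unless stated otherwise, batch $n$ is $[nT,(n+1)T)$. For a possibly random signal $Z$, we write
$$\langle Z\rangle=\lim_n\frac1{nT}\int_0^{nT}\mathbb E Z\,dt,$$
where the limit is along an arbitrary fixed free ultrafilter. This average is linear, and our bounds on it hold for both the upper and the lower limit. Quantities indexed by $n$ are regarded as constant on batch $n$. Positive constants $c,C$ do not depend on $N$.

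### B. Dual quaternion error dynamics

The controller of [1], with $\mu_n$ subtracted from the commanded velocities, gives
$$\dot{\bar q}=\tfrac12\bar q\circ\tilde w,\qquad w=-K_\omega e_\omega+r_\omega,\qquad \dot p=-\omega_d\times p-K_vp+r_v. \tag{1}$$
The gains are symmetric and continuous in time, with $\alpha I\preceq K_i\preceq\beta I$ and $\alpha>0$. The reference angular velocity $\omega_d$ is continuous and bounded. Initial conditions are deterministic.

**Remark 1.** We express the translational disturbance and GP output in the desired frame, which is the frame of the GP input. In [1] they are inertial. The two conventions are equivalent when the reference attitude is constant, and the attitude channel is unaffected.

Our results on (1) hold for every absolutely continuous solution, with either sign $s$ allowed at $q_0=0$. Solutions can be continued from that surface, because choosing $sq\cdot r_\omega\le0$ gives $s\dot q_0\ge\alpha/2$.

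**Lemma 1.** Suppose that $\sup_t\mathbb E|r(t)|^2<\infty$. For every bounded Borel function $h\ge0$,
$$\langle h(|e_i|)\,e_i\cdot r_i\rangle\ge\alpha\langle h(|e_i|)\,|e_i|^2\rangle. \tag{2}$$
Consequently, for every $R>0$,
$$\alpha^2\langle|e_i|^2\rangle\le\langle|r_i|^2\rangle,\qquad \alpha R\,\langle|r_i|\mathbf 1_{|e_i|>R}\rangle\le\langle|r_i|^2\rangle. \tag{3}$$

*Proof:* By (1), the quantity $e_i\cdot r_i-e_i^TK_ie_i$ equals $-2\frac{d}{dt}|q_0|$ almost everywhere for $i=\omega$, and $\frac12\frac d{dt}|p|^2$ for $i=v$. Since $|e_\omega|^2=1-q_0^2$, its product with $h(|e_i|)$ is the derivative of a Lipschitz function of $|q_0|$ or of $|p|^2$. Moreover, $\mathbb E|p|^2$ is bounded, because $\frac d{dt}|p|\le-\alpha|p|+|r_v|$. The product therefore averages to zero, which proves (2).

Taking $h=1$ and using Cauchy–Schwarz gives the first part of (3). For the second, let $X=\langle|r_i|\mathbf 1_{|e_i|>R}\rangle$ and $F=\langle\mathbf 1_{|e_i|>R}\rangle$. The choice $h(a)=a^{-1}\mathbf 1_{a>R}$ gives $X\ge\alpha RF$. Combine this with $X^2\le F\langle|r_i|^2\rangle$. $\square$

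### C. Disturbance model

**Assumption 1.** The disturbance is $d=\rho(t,x)$, where $\rho$ is continuous and $|\rho_i|\le D_i$, with $D_i>0$. Its value on the reference, $\rho^0(t)=\rho(t,1)$, is $L$-Lipschitz, and
$$|\rho(t,x)-\rho^0(t)|\le L\min(|e|,1). \tag{4}$$

If the reference velocities are bounded, this covers every bounded Lipschitz function of time and of the true pose. The next assumption is used only for lower bounds.

**Assumption 2.** For some $V>0$, the batches with $E_n|\rho^0-E_n\rho^0|^2\ge V$ have positive lower density. We call them *active*.

Let $f$ be any continuous $\mathbb R^6$-valued function of $x$. On an active batch,
$$V\le E_n\big[(\rho^0-E_n\rho^0)\cdot(\rho^0-f(1))\big]\le 2\sup|\rho|\;E_n|\rho^0-f(1)|.$$
With $c_0=V/(2\sup|\rho|)$, it follows from (4) that
$$c_0\le E_n|d-f(x)|+L\,E_n|e|+E_n|f(x)-f(1)|. \tag{5}$$

## III. Learning from the tracking error

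### A. Training rules and kernels

As in [1], each output component has its own GP. The attitude GPs take $\bar q$ as input, and the position GPs take $x$. Their covariances are $\sigma_f^2k_i$, with $k_i(x,x)=1$. Let $H_i$ be the reproducing kernel Hilbert space (RKHS) of $k_i$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for RKHS inner products and norms.

For $N$ samples and noise parameter $\sigma^2$, the posterior mean minimizes a regularized squared loss [14, Sec. 6.2]. Replacing the sample mean by the time mean gives the loss on $H_\omega^3\times H_v^3$ that we use throughout:
$$\mathcal L_n(f)=\tfrac12E_n|d-f(x)|^2+\tfrac\lambda2\|f\|^2,\qquad\lambda=\frac{\sigma^2}{\sigma_f^2N}\le1. \tag{6}$$
In each channel,
$$\nabla_n:=\nabla\mathcal L_n(\mu_n)=\lambda\mu_n-E_n[r\,k(\cdot,x)]. \tag{7}$$
We consider two rules.

- **(E) Exact retraining:** $\mu_{n+1}=\arg\min\mathcal L_n$. This is Algorithm 1 of [1] with disjoint datasets and exact labels.
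- **(G) Gradient training:** $\mu_{n+1}=\mu_n-\eta(\nabla_n+\xi_n)$, with $0<\eta<1$. The noise $\xi_n$ has mean zero given the earlier noise and the trajectory through batch $n$, and $\mathbb E\|\xi_n\|^2\le C\lambda$.

Independent noise on $N$ labels produces such a $\xi_n$. Rule (G) is a simple model of the incremental training used in the simulations of [1].

On the whole pose space we use
$$k_\omega=\varphi\big(\|\bar q\bar q^T-\bar q'\bar q'^T\|_F\big),\qquad k_v=k_\omega\,\varphi(|p-p'|). \tag{8}$$
The profile $\varphi$ may be Matérn with smoothness $\nu\in(0,1)$. It may also be squared exponential, or Matérn with smoothness greater than one; in these two cases we put $\nu=1$. Set
$$\Delta=\lambda^{1/(1+2\nu)}.$$

**Remark 2.** Along a full yaw turn, the attitude kernel of [1] is proportional to $\exp((|\cos(\theta/2)|-1)/\ell^2)$. This function is smooth at $0$ and has a corner at $\pi$, which is impossible for a positive definite function. This is why we use (8) globally. For yaw errors up to $90^\circ$ the kernel of [1] is valid, and Section III-B uses it unchanged.

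**Lemma 2.** The kernels (8) have the following properties.

(a) $\|k_i(\cdot,x)-k_i(\cdot,1)\|\le C|e|^\nu$.

(b) Fix $R>0$, with $R<1$ if $i=\omega$. There is a bounded $h\ge0$, with $a\,h(a)\ge1$ for $\Delta\le a\le R$, such that $f=h(|e_i|)e_i$ lies in $H_i^3$ and $\|f\|\le C\Delta^{-\nu}$.

*Proof:* The squared norm in (a) is $2-2k_i(x,1)$. The Frobenius distance in (8) from $\bar q$ to the identity is $\sqrt2|e_\omega|$, and $1-\varphi(a)\le Ca^{2\nu}$. This proves (a).

A Matérn kernel of smoothness $m$ has RKHS $W^{m+3/2,2}$, with equivalent norm, both on $\mathbb R^3$ and when restricted to a smooth closed embedded three-manifold [15], [16]. For the squared exponential profile, the power series of $k_\omega$ in $(\bar q^T\bar q')^2$ has positive coefficients, so $H_\omega$ contains the constants and all quadratic forms in $\bar q$. In all cases $1\in H_\omega$. Hence the RKHS of $\varphi(|p-p'|)$ embeds boundedly in $H_v$.

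If $\nu=1$, take $C/\Delta$ times a fixed field. For the squared exponential profile use $q_0q$ or $p\,\varphi(|p|)$; the latter is a multiple of a derivative of the kernel. For the Matérn profile use $e_i$ times a smooth radial cutoff.

If $\nu<1$, choose a smooth $\psi\ge0$ that equals $1$ on $[R/2,R]$ and has compact support in $(0,\infty)$, or in $(0,1)$ if $i=\omega$. Take
$$f=\sum_{j\ge0,\ 2^j\le R/\Delta}\psi(2^j|e_i|)\frac{e_i}{|e_i|}.$$
In the chart $e_i$, the $j$th term is a dilate of a fixed smooth compactly supported field. Its $W^{\nu+3/2,2}$ norm is $O(2^{j\nu})$, and summing proves (b). $\square$

### B. Exact retraining in the yaw channel

Suppose that the attitude error is a yaw angle $\theta\in\Theta=[-\pi/2,\pi/2]$ and that $K_\omega=KI$ is constant. Let the angular disturbance act about the yaw axis, with scalar value $d(t)$. The labels, and hence the posterior means, point along this axis. The attitude loop reduces to
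$$\dot\theta=d(t)-u_n(\theta),\qquad u_n=u_0+\mu_n,\qquad u_0(\theta)=K\sin(\theta/2), \tag{9}$$
with $\mu_0=0$. The normalized kernel of [1] becomes
$$k(\theta,\theta')=\exp\Big(\frac{\cos((\theta-\theta')/2)-1}{\ell^2}\Big).$$
Its Fourier coefficients in $(\theta-\theta')/2$ are positive and decay faster than exponentially. Its RKHS $H$ on $\Theta$ therefore contains $u_0$, consists of analytic functions, and embeds in $C^2(\Theta)$.

In this subsection $d$ is $T$-periodic, and data are collected after transients. Precisely, batch $n$ is one period of the periodic solution $\theta_n$ to which (9) converges from the preceding steady state. For $n=0$ it starts anywhere in $\Theta$. Define the operator $\Sigma_nf=E_n[f(\theta_n)k(\cdot,\theta_n)]$ on $H$.

**Lemma 3.** Under (E), the new model is the GP regression of the previous *feedback law*:
$$\mu_{n+1}=(\Sigma_n+\lambda)^{-1}\Sigma_nu_n. \tag{10}$$

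*Proof:* The normal equation is $(\Sigma_n+\lambda)\mu_{n+1}=E_n[d\,k(\cdot,\theta_n)]$. Substitute $d=\dot\theta_n+u_n(\theta_n)$. The first term contributes $T^{-1}\int_{\theta_n(0)}^{\theta_n(T)}k(\cdot,a)\,da=0$. $\square$

**Theorem 1.** Let $d$ be $C^1$ and $T$-periodic, with mean $\bar d$, variance $V>0$ and $\max|d|<K/\sqrt2$. Apply (E) to (9) with steady-state batches. For small $\lambda$, every $\theta_n$ exists and lies in $\Theta$. As $\lambda\to0$, the following hold.

(a) For each fixed $n$, $u_n\to(n+1)u_0$ in $H$.

(b) Let $y$ solve $y'=1-y^3$ with $y(0)=0$, and put
$$z=\bar d\,(1-y^3)^{1/3},\qquad n_*=\Big(\frac{V}{\ell^2K^2\lambda}\Big)^{1/3},\qquad\tau_n=\frac{n+1}{n_*}.$$
Then, uniformly over all $n\ge0$,
$$\frac{u_n'(0)}{u_0'(0)}=(1+o(1))\,n_*\,y(\tau_n),\qquad \bar d-u_n(0)=z(\tau_n)+o(1). \tag{11}$$

(c) If also $n/n_*\to\infty$, then
$$(E_n\theta_n^2)^{1/2}\sim2\big(\ell^2\lambda\sqrt V/K\big)^{1/3}.$$

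*Proof:* Put $g_n=u_n-\mu_{n+1}=\lambda(\Sigma_n+\lambda)^{-1}u_n$, so that $u_{n+1}=u_n+u_0-g_n$.

*Step 1: finitely many updates.* Suppose that $u_n\to(n+1)u_0$ in $H$. For small $\lambda$ we have $u_n'\ge c$ on $\Theta$, and the vector field (9) points inward at both endpoints. The period map is therefore a contraction of $\Theta$. Its periodic solution $\theta_n$ converges uniformly to that of the feedback $(n+1)u_0$, which is nonconstant because $d$ is.

Hence $\Sigma_n$ converges in norm to an operator $\Sigma$, which is injective by analyticity. For $\lambda\le a$,
$$\|g_n\|\le\|a(\Sigma_n+a)^{-1}u_n\|.$$
Letting $\lambda\to0$ and then $a\to0$ gives $g_n\to0$, by the spectral theorem. Part (a) follows by induction.

*Step 2: an energy bound.* The operator in (10) is self-adjoint with spectrum in $[0,1]$, so $\|\mu_{j+1}\|^2+\|g_j\|^2\le\|u_j\|^2$. It follows that $\|u_{j+1}\|\le\|u_j\|+\|u_0\|$ and
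$$\|g_j\|^2\le\|u_j\|^2-\|u_{j+1}\|^2+2\|u_0\|\|u_j\|+\|u_0\|^2. \tag{12}$$
Thus $\|u_n\|\le(n+1)\|u_0\|$ and $\sum_{j<n}\|g_j\|^2\le Cn^2$. Cauchy–Schwarz on dyadic blocks gives, for $n_0\ge1$,
$$\sum_{n_0\le j<n}\frac{1+\|g_j\|}{j}\le C\sqrt n,\qquad\sum_{n_0\le j<n}\frac{1+\|g_j\|}{j^2}\le\frac C{\sqrt{n_0}}. \tag{13}$$

*Step 3: the range $\tau_n\le S$.* Fix $S>1$ and $\zeta\in(0,1/10)$. Write
$$\gamma_n=2u_n'(0)/K,\quad b_n=\bar d-u_n(0),\quad Y_n=n_*y(\tau_n),\quad Z_n=z(\tau_n).$$
In this range $c_S(n+1)\le Y_n\le n+1$, since $y$ is concave. We prove by induction on $n\ge n_0$ that
$$|\gamma_n-Y_n|\le\zeta Y_n,\qquad|b_n-Z_n|\le\zeta. \tag{14}$$

While (14) holds, Lemma 4 of the Appendix applies with $M$ depending on $S$ but not on $n_0$ or $\zeta$, provided $n_0$ is large. Each orbit then lies in the attracting interval of the next, so the batches are well defined. The lemma gives
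$$\begin{aligned}\gamma_{j+1}&=\gamma_j+1-\gamma_j^3/n_*^3+O\big((1+\|g_j\|)/j\big),\\ b_{j+1}&=(1-\gamma_j^2/n_*^3)\,b_j+O\big((1+\|g_j\|)/j^2\big).\end{aligned}$$
Since $z'=-y^2z$, the pair $(Y_j,Z_j)$ satisfies the same recursions with errors $O(n_*^{-1})$ and $O(n_*^{-2})$.

Each increment is $O(1/n_*)$-Lipschitz in its own variable, and the second is $O(n_*^{-2})$-Lipschitz in $\gamma_j$. There are at most $Sn_*$ steps. The discrete Gronwall inequality, (13), and part (a) at the index $n_0$ yield
$$|\gamma_n-Y_n|\le C_S\sqrt n+o(1),\qquad|b_n-Z_n|\le C_S\,n_0^{-1/2}+o(1).$$
Choosing $n_0$ large and then $\lambda$ small closes the induction. Part (a) gives (14) for $n\le n_0$.

*Step 4: all later updates.* Choose $S$ so that $|y-1|\le\zeta$ and $|z|\le\zeta$ on $[S-1,\infty)$. Let $M_1=\max(S\|u_0\|,3\ell K)$. Call an index $m$ good if
$$|\gamma_m/n_*-1|\le3\zeta,\qquad|b_m|\le3\zeta,\qquad\|u_m\|\le M_1n_*.$$
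The last index covered by Step 3 is good.

During the $\lceil n_*\rceil$ steps after a good index, Step 2 gives $\|u_j\|=O(n_*)$ and $\sum\|g_j\|^2=O(n_*^2)$. Repeat the induction of Step 3 under the hypothesis $1/2\le\gamma_j/n_*\le2$ and $|b_j|\le1$, using the errors in Lemma 4 with $\gamma_j$ of order $n_*$. It shows that $(\gamma_j/n_*,b_j)$ stays within $O(n_*^{-1/2})$ of the solution of $y'=1-y^3$, $z'=-y^2z$ with the same initial value.

For $y\ge1/2$, this flow decreases $|y-1|$ and $|z|$, and multiplies them by at most $e^{-1/4}$ in unit time. Also, (A4) gives $\|u_{j+1}\|\le2\ell Kn_*+O(\sqrt{n_*})$. Hence $m+\lceil n_*\rceil$ is good for small $\lambda$, uniformly in $m$. Since $\zeta$ is arbitrary, (b) follows. Part (c) follows from (b) and (A1). $\square$

**Remark 3.** The limit in (a) does not involve the disturbance. Any nonconstant $d$ as above, however weak, doubles the gain at the first update if $N$ is large enough. Even the mean $\bar d$ is learned only after order $n_*$ updates. The growth is stopped by the regularization $\lambda$, so the GP hyperparameters and the batch size set the final gain.

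### C. The tracking law on SE(3)

We return to (1), with consecutive batches and the kernels (8). We no longer assume periodicity or steady state. Define the *learned gain* on batch $n$ by
$$\Gamma_n=\frac{E_n|\mu_n(x)-\mu_n(1)|}{E_n|e|},$$
with $\Gamma_n=0$ if the denominator vanishes.

**Theorem 2.** Let Assumption 1 hold, use rule (G), and suppose that $D_\omega<(1-\eta)\alpha$.

(a) For every initial pose and initial model,
$$\langle|e|\rangle\le C\Delta,\qquad\langle\|\mu\|^2\rangle\le C\Delta^{-2\nu}.$$
The constant is independent of $T$ and of the initial conditions, and it stays bounded as $\eta\to0$.

(b) If Assumption 2 also holds and $\lambda$ is small, then
$$\langle|e|\rangle\ge c\Delta,\qquad\langle\|\mu\|^2\rangle\ge c\Delta^{-2\nu},\qquad\langle\Gamma\rangle\ge c/\Delta.$$

If $D_\omega<\alpha$, the same conclusions hold under (E) along every solution for which $\|\mu_{n+1}-\mu_n\|\to0$.

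For $\nu=1$, Lemma 2(a) gives $\Gamma_n\le C\|\mu_n\|$. In case (b), the mean error then has exact order $N^{-1/3}$ and the learned gain has exact order $N^{1/3}$.

*Proof:* Write $\mu^i$ for the model in channel $i$, and put
$$W_i=\langle|r_i|^2+\lambda\|\mu^i\|^2\rangle,\qquad W=W_\omega+W_v.$$

*Step 1: two consequences of training.* The Hessian of $\mathcal L_n$ has spectrum in $[\lambda,1+\lambda]$. The linear part of (G) is therefore a strict contraction, uniformly in the data, and its forcing is bounded in mean square. For fixed $\lambda$, it follows that $\mathbb E\|\mu_n\|^2$ and $\mathbb E|r|^2$ are bounded. In particular, Lemma 1 applies.

Pair the update with a fixed $f\in H_i^3$ and average. The sum telescopes, and (7) gives
$$\langle f(x)\cdot r_i\rangle=\lambda\langle(\mu^i,f)\rangle\le\|f\|\sqrt{\lambda W_i}. \tag{15}$$
Since $\mu_n(x)=d-r$, in each channel we also have
$$(\nabla_n,\mu_n)=\lambda\|\mu_n\|^2+E_n|r|^2-E_n[d\cdot r],\qquad\|\nabla_n\|^2\le2\big(\lambda\|\mu_n\|^2+E_n|r|^2\big).$$
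Expanding $\mathbb E\|\mu^i_{n+1}\|^2$ and averaging gives
$$(1-\eta)W_i\le\langle d_i\cdot r_i\rangle+C\lambda. \tag{16}$$

Under (E), we have $\lambda\|\mu_{n+1}\|^2\le\sup|\rho|^2$ and $\|\nabla_n\|\le2\|\mu_n-\mu_{n+1}\|$. If the increments tend to zero, (15) and (16) hold with $\eta=0$. The rest of the proof makes no further use of the training rule.

*Step 2: the disturbance can do little work when the error is small.* Choose $R_\omega<1$ such that
$$\kappa:=1-\eta-\frac{D_\omega}{\alpha R_\omega}>0.$$
Take $R_v$ large enough that $D_v/R_v\le D_\omega/R_\omega$; we enlarge it below. Define
$$A_i=\langle|e_i|\mathbf 1_{|e_i|\le R_i}\rangle,\qquad A=A_\omega+A_v,\qquad F_i=\langle\mathbf 1_{|e_i|>R_i}\rangle.$$
By (3), $F_i\le W_i/(\alpha R_i)^2$. We claim that
$$W\le C(A+\lambda). \tag{17}$$

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Set
$$\Phi_\omega=2\chi(|e_\omega|/R_\omega)\,e_\omega,\qquad\Phi_v=\chi(|e_v|/R_v)\,e_v.$$
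Away from $q_0=0$ we have $2\dot e_\omega=|q_0|w+e_\omega\times w$. Together with (1), this shows that
$$|\Phi_i|+|\dot\Phi_i-r_i|\le C|e_i|(1+|r_i|)\quad\text{on }\{|e_i|\le R_i\}.$$
The function $\rho_i^0\cdot\Phi_i$ is bounded and absolutely continuous, so its derivative averages to zero. By (4),
$$d_i\cdot r_i-\frac d{dt}(\rho^0_i\cdot\Phi_i)\le\begin{cases}L\min(|e|,1)|r_i|+C|e_i|(1+|r_i|),&|e_i|\le R_i,\\ D_i|r_i|,&|e_i|>R_i.\end{cases}$$

By (3), the second case contributes at most $D_iW_i/(\alpha R_i)$ to the average. For the first case, let $j$ be the other channel and note that
$$\big\langle\min(|e|,1)^2\,\mathbf 1_{|e_i|\le R_i}\big\rangle\le A+F_j.$$
Inserting these estimates into (16) and using Cauchy–Schwarz gives
$$\kappa W_i\le L\sqrt{(A+F_j)W_i}+C\big(A+\sqrt{AW_i}+\lambda\big).$$
Young's inequality and the bound on $F_j$ then give
$$W_i\le\frac{2L^2}{\kappa^2\alpha^2R_j^2}\,W_j+C(A+\lambda).$$
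Enlarge $R_v$ until the product of the two coupling coefficients is at most $1/2$. Substituting one inequality into the other proves (17).

*Step 3: the upper bounds.* Let $f$ be the field from Lemma 2(b), with $R=R_i$. By (2), (15) and $\lambda\Delta^{-2\nu}=\Delta$,
$$\alpha(A_i-\Delta)\le\langle f(x)\cdot r_i\rangle\le C\sqrt{\Delta W_i}.$$
Since $\lambda\le\Delta$, (17) becomes $W\le C(\Delta+\sqrt{\Delta W})$. Hence $W\le C\Delta$ and $A\le C\Delta$. Finally,
$$\langle|e_i|\rangle\le A_i+\langle|e_i|^2\rangle/R_i\le C\Delta,\qquad\langle\|\mu\|^2\rangle\le W/\lambda\le C\Delta^{-2\nu}.$$
This proves (a).

*Step 4: the lower bounds.* Consider the event that batch $n$ is active and
$$E_n|e|+E_n|r|^2+\lambda\|\mu_n\|^2\le C'\Delta. \tag{18}$$
For $C'$ large, Step 3 and Markov's inequality show that its indicator has average at least half the lower density of the active batches.

On this event, apply (5) with $f=\mu_n$. For small $\lambda$, Lemma 2(a) and Jensen's inequality give
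$$c_0/2\le E_n|\mu_n(x)-\mu_n(1)|\le C\|\mu_n\|\,(E_n|e|)^\nu.$$
By (18), $\|\mu_n\|\le C\Delta^{-\nu}$, which forces $E_n|e|\ge c\Delta$. Also by (18), $E_n|e|\le C'\Delta$, which forces $\|\mu_n\|\ge c\Delta^{-\nu}$ and $\Gamma_n\ge c/\Delta$. Averaging proves (b). $\square$

**Remark 4.** A kernel model can also follow a time-varying disturbance by updating its parameters quickly [17]. Theorem 2(a) does not rely on this, since the model may stay frozen for arbitrarily long batches while the disturbance changes.

**Remark 5.** Suppose instead that $\rho$ is a function of $x$ alone and belongs to the RKHS. Then (15) with $f=\rho_i$, together with (16), gives $W\le C\lambda$. The error is $O(N^{-1/2})$, and $\langle\|\mu\|^2\rangle$ stays bounded as $N$ grows. The model norm therefore separates this case from that of Theorem 2(b), although the tracking error tends to zero in both.

### D. A lower bound for exact retraining

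Theorem 2(a) fails for (E) without some extra hypothesis. If the disturbance vanishes on every second batch, then $\mu_n=0$ on the batches that follow them, whatever $N$ is. A lower bound on the prediction error needs no such hypothesis.

**Theorem 3.** Under Assumptions 1 and 2, with the kernels (8), every solution under (E) satisfies $\langle|r|^2\rangle^{1/2}\ge c\Delta$.

*Proof:* On batch $n$, let $\hat r=d-\mu_{n+1}(x)$. The models are bounded, and averaging $\mathcal L_n(\mu_{n+1})\le\mathcal L_n(\mu_n)$ gives $\langle|\hat r|^2\rangle\le\langle|r|^2\rangle$.

In each channel, $\lambda\mu_{n+1}=E_n[\hat r\,k(\cdot,x)]$. With $\psi_x=k(\cdot,x)-k(\cdot,1)$, we have
$$k(x,x')-k(1,x')=(\psi_x,\psi_{x'})-\tfrac12\|\psi_x\|^2.$$
Lemma 2(a) and Cauchy–Schwarz therefore give
$$E_n|\mu_{n+1}(x)-\mu_{n+1}(1)|\le C\lambda^{-1}(E_n|\hat r|^2)^{1/2}E_n|e|^{2\nu}.$$
Put $a_n^2=E_n(|\hat r|^2+|e|^2)$. On an active batch, (5) yields $c_0\le C(a_n+\lambda^{-1}a_n^{1+2\nu})$, so $a_n\ge c\Delta$. By (3), $\langle a^2\rangle\le(1+\alpha^{-2})\langle|r|^2\rangle$, and the claim follows. $\square$

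## IV. Examples

### A. A half-turn error that training never removes

The threshold on $D_\omega$ in Theorem 2 tends to $\alpha$ as $\eta\to0$. No threshold larger than $\alpha$ works for all batch lengths and all solutions.

Let $K_\omega=\alpha I$ and $d_v=0$. Choose a smooth function $\phi$ that rises from $0$ to $\pi$ on $[0,T/4]$ and is constant near both endpoints, with $\dot\phi=O(1/T)$. Extend it by $\phi(t+T/4)=\phi(t)+\pi$ for $t\in[0,T/4]$, then by $\phi(T-t)=\phi(t)$, and then periodically. Set
$$q=(\cos\phi,\sin\phi,0),\qquad q_0=0,\qquad d_\omega(t)=\alpha q(t)-2\dot\phi(t)\,(0,0,1).$$
With $s=1$, $p=0$ and $\mu_n=0$, this solves (1), and $\sup|d_\omega|\to\alpha$ as $T\to\infty$.

We have $E_n[q\,k_\omega(\cdot,x)]=0$, because $q$ and $-q$ are visited equally and the kernel is sign invariant. We also have $E_n[\dot\phi\,k_\omega(\cdot,x)]=0$, because $\phi$ is periodic. Hence $\nabla\mathcal L_n(0)=0$. Both (E) and noise-free (G) keep the zero model, and the attitude error remains $180^\circ$.

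### B. An accurate update that destabilizes the loop

In several dimensions, the integral that vanished in Lemma 3 can be nonzero. Its effect can outweigh the added gain.

**Proposition 1.** Let $\omega_d=0$, $d_\omega=0$ and $\bar q=1$, and use the squared exponential profile. Let $K_v$ be constant and not a multiple of the identity. For every frequency $\Omega>0$, there is a vector sinusoid $d_*$ of that frequency with the following property.

Apply (E) once, with $\lambda=a^4$, to one period of the nominal steady response to $d_v=a\,d_*$. For all small $a>0$, the relative root-mean-square training error is $O(a)$, but $p=0$ is an unstable equilibrium of $\dot p=-K_vp-\mu_1(p)$.

*Proof:* Let $U$ be a $K_v$-invariant plane on which $K_v=\mathrm{diag}(\kappa_1,\kappa_2)$, with $\kappa_1<\kappa_2$. On $U$ define
$$J=\begin{pmatrix}-m&1\\-m^2-\Omega^2&m\end{pmatrix},\qquad B=K_v+J.$$
The eigenvalues of $J$ are $\pm\mathrm i\Omega$. Choose $m$ so large that
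$$\det(K_v+B)|_U=4\kappa_1\kappa_2+\Omega^2-2m(\kappa_2-\kappa_1)<0.$$
Let $P(t)=e^{tJ}P_0$ with $0\ne P_0\in U$, and let $d_*=BP$. The nominal steady response is $p=aP$. It traces an ellipse that spans $U$, and the labels equal $Bp$.

Extend $B$ by zero on $U^\perp$. Comparing $\mu_1$ with the RKHS function $Bp\,\varphi(|p|)$ gives
$$E_0|Bp-\mu_1(p)|^2+a^4\|\mu_1\|^2\le Ca^4.$$
This proves the claim about the training error. It also bounds $\|\mu_1\|$, and hence the second derivatives of $\mu_1$.

The data are odd, so $\mu_1(0)=0$. Taylor's formula now gives $D\mu_1(0)|_U=B+O(a)$. Since $\mu_1$ takes values in $U$, this plane is invariant under $K_v+D\mu_1(0)$. The restriction has negative determinant for small $a$, so the linearized loop has a positive eigenvalue. $\square$

### C. Keeping all the data

The linear growth in Theorem 1 depends on discarding old batches. Consider (9) with the rank-one kernel $\sin(\theta/2)\sin(\theta'/2)$, and train on all steady-state batches collected so far. Then $u_n=\gamma_nu_0$.

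Put $V_j=E_j\sin^2(\theta_j/2)$ and $\Lambda_n=\lambda+\sum_{j\le n}V_j$. The proof of Lemma 3 gives $(\gamma_{n+1}-1)\Lambda_n=\sum_{j\le n}\gamma_jV_j$. Therefore
$$\gamma_{n+1}=\gamma_n+V_n/\Lambda_n,\qquad\gamma_{n+1}\le1+\log(\Lambda_n/\lambda).$$
The gain still rises at every update, but at most logarithmically in the total number of samples.

## V. Conclusions and Future Work

A GP that sees only the tracking error can reject disturbances that are not functions of that error. Under the hypotheses of Theorems 1 and 2, it does so by building up feedback gain. With a smooth kernel and a persistently varying disturbance, the limiting gain has order $N^{1/3}$ and the mean error has order $N^{-1/3}$. A designer who wants to keep the nominal gain should therefore monitor the slope or norm of the model, and supply the variables on which the disturbance depends as inputs.

Several cases remain open. We have not characterized when exact retraining converges on several axes, and we have not treated accumulated datasets for infinite-rank kernels. The analysis omits hyperparameter fitting and the sliding-window variational training of [1], so it makes no quantitative claim about those simulations. It also omits sampling, pose measurement noise and actuator lag. Since these limit the usable gain, the next question is how large $N$ can be before more data makes such a loop unstable.

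## Appendix

### A. One retraining at high gain

We use the setting of Theorem 1. Implied constants may depend on $M$.

**Lemma 4.** For each $M\geq1$ there are $\theta_M,\gamma_M>0$ with the following property. Let $u\in H$, $\gamma=2u'(0)/K$ and $b=\bar d-u(0)$ satisfy
$$\|u\|\le M\gamma,\qquad|b|\le M,\qquad\gamma_M\le\gamma\le Mn_*.$$
Then $\dot\theta=d-u(\theta)$ has a periodic solution in $[-\theta_M,\theta_M]\subset\Theta$ that attracts this interval, and
$$\theta=\frac{2(d-\bar d+b)}{K\gamma}+O(\gamma^{-2}). \tag{A1}$$
Let $\mu^+$ be the posterior mean for this orbit, let $g=u-\mu^+$, and let $\gamma^+,b^+$ correspond to $u^+=u_0+\mu^+$. Then
$$\gamma^+=\gamma+1-\gamma^3/n_*^3+O\big((1+\|g\|)/\gamma\big), \tag{A2}$$
$$b^+=(1-\gamma^2/n_*^3)\,b+O\big((1+\|g\|)/\gamma^2\big), \tag{A3}$$
$$\|u^+\|\le\ell K\gamma+O\big(1+\lambda^{-1/2}\gamma^{-1}\big). \tag{A4}$$

*Proof:* Put $G=u'(0)=K\gamma/2$. Since $|u''|\le C\|u\|$, we have $u'\ge G/2$ on an interval $[-\theta_M,\theta_M]$ independent of $G$. For large $G$ this interval is forward invariant, and the period map contracts it.

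At an extremum of the periodic solution, $u(\theta)=d$, so $\theta=O(1/G)$. The equation $\ddot\theta=\dot d-u'(\theta)\dot\theta$ likewise gives $\dot\theta=O(1/G)$. Hence $G\theta=d-u(0)+O(1/G)$, which is (A1). Writing $E$ for the mean over a period, we obtain
$$E\theta=b/G+O(G^{-2}),\qquad\operatorname{Var}\theta=VG^{-2}+O(G^{-3}).$$

By Lemma 3, $\lambda\mu^+=E[g(\theta)k(\cdot,\theta)]$. The functions representing the value and the derivative at zero are
$$k_0(\theta)=1+O(\theta^2),\qquad k_1(\theta)=\theta/(4\ell^2)+O(\theta^3).$$
Write $g(\theta)=g(0)+g'(0)\theta+O(\|g\|\theta^2)$, and pair the equation for $\mu^+$ with $k_0$ and $k_1$:
$$\begin{aligned}\lambda\big(u(0)-g(0)\big)&=g(0)+g'(0)E\theta+O(\|g\|G^{-2}),\\ 4\ell^2\lambda\big(G-g'(0)\big)&=g(0)E\theta+g'(0)E\theta^2+O(\|g\|G^{-3}).\end{aligned}$$
Here $\lambda=O(G^{-3})$ and $|g(0)|+|g'(0)|\le C\|g\|$. Subtract $E\theta$ times the first equation from the second, and divide by $\operatorname{Var}\theta$. This gives
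$$g'(0)=\frac{4\ell^2\lambda G^3}{V}+O\Big(\frac{1+\|g\|}G\Big)=\frac K2\,\frac{\gamma^3}{n_*^3}+O\Big(\frac{1+\|g\|}G\Big).$$
The first equation then gives $g(0)=-\gamma^2b/n_*^3+O((1+\|g\|)G^{-2})$. Since $u^+=u+u_0-g$, (A2) and (A3) follow.

Finally, let $f$ be the orthogonal projection of $u$ onto the span of $k_0$ and $k_1$. These functions are orthogonal, with norms $1$ and $1/(2\ell)$, so $\|f\|\le|u(0)|+2\ell G$. The difference $u-f$ has zero value and zero derivative at the origin. On the orbit it is therefore $O(\|u\|\theta^2)=O(1/G)$. By (10), $\mu^+$ minimizes $E|u-\cdot\,|^2+\lambda\|\cdot\|^2$, and hence
$$\|\mu^+\|^2\le\|f\|^2+O(\lambda^{-1}G^{-2}).$$
This proves (A4). $\square$
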